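# A 1.739-Approximation Algorithm for the One-Warehouse Multiple-Retailer Problem with Independent Monotone Holding Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the One-Warehouse Multiple-Retailer Problem (OWMR), a warehouse buys from a supplier and resupplies several retailers, whose demands over a finite horizon are known. Each location pays a time-invariant setup cost per order, and one seeks to minimize setup plus holding costs. Pedrosa gave a primal-dual 5-approximation for holding costs that are the sum of a monotone warehouse term and a monotone retailer term, under an extra monotonicity or subadditivity condition. We remove the extra condition and give a deterministic polynomial-time 1.739-approximation. This is also below the factor 1.8 known for the narrower holding cost model of Levi, Roundy, Shmoys and Sviridenko. Our algorithm rounds a strengthened linear program. Some strengthening is needed: we prove that the natural relaxation has integrality gap exactly 2, with or without the extra condition.

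**KEYWORDS.** approximation algorithm, one-warehouse multiple-retailer, LP-rounding, integrality gap

## 1. Introduction

The *One-Warehouse Multiple-Retailer Problem* (OWMR) describes a supply chain with two levels. Items go from a supplier to a warehouse, and from there to the retailers that face the demand. An order costs the same whatever its size, which favors few orders, while storage at either level is charged, which favors many. The *Joint Replenishment Problem* (JRP) is the special case in which storage at the warehouse is too expensive to be used.

The known guarantees depend on how storage is charged. If each retailer consistently prefers to keep its items at one of the two levels, a factor of 1.8 is available. When the two holding costs are independent, different demands of one retailer may prefer different levels, and a demand may be best served by an order other than the most recent one. This paper treats the independent case.

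### 1.1. Related works

Levi et al. (2006) gave a primal-dual 2-approximation for JRP. Levi et al. (2008) obtained the factor 1.8 for OWMR, with retailers that have a consistent preference, by taking the better of two random shift roundings. Stauffer et al. (2011) gave a combinatorial 2-approximation that recombines single-level solutions. Gayon et al. (2017) extended it to classes of nonlinear holding costs, truckload discounts and capacities.

The closest work is that of Pedrosa (n.d.), who introduced the model with independent holding costs and gave a primal-dual 5-approximation. We know of no better published factor for the whole of that model.

For JRP, Bienkowski et al. (2014) lowered the factor to 1.791, which Levi et al. (2026) still report as the best known. The case with deadlines has a 1.574-approximation (Bienkowski et al., 2013) and is APX-hard (Nonner and Souza, 2009). Thus the problem studied here has no approximation scheme unless P = NP.

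### 1.2. Formal definition

There are periods $1,\dots,T$, retailers $1,\dots,N$, and a set of *demands* $(i,t)$, each naming a retailer and a period. The size of a demand is absorbed into its holding cost. A warehouse order costs $K_0$, and an order of retailer $i$ costs $K_i$. Serving $(i,t)$ through a warehouse order at $r$ and a retailer order at $s$, where $r\le s\le t$, costs $h^{it}_{rs}$. All costs are nonnegative rationals listed in the input.

A *policy* consists of sets $R,S_1,\dots,S_N$ of ordering periods that allow every demand to be served. Its cost is

$$K_0|R|+\sum_i K_i|S_i|+\sum_{(i,t)}\min\{h^{it}_{rs}: r\in R,\ s\in S_i,\ r\le s\le t\}.$$

The least cost of a policy is denoted by OPT.

### 1.3. Our results

Under properties 1–3 of Section 2, we give a deterministic $(346/199+\varepsilon)$-approximation for every fixed $\varepsilon>0$, and hence a 1.739-approximation (Theorem 1). This improves Pedrosa's factor 5 while dropping one of his four assumptions. For time-invariant setup costs, it also improves the factor 1.8 of Levi et al. (2008), and it is below the published factor 1.791 for JRP. The algorithm is not primal-dual, and its running time is a polynomial of high degree.

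Under the same properties, the natural relaxation has integrality gap exactly 2 (Theorem 2). The upper bound is a simple randomized 2-approximation. The lower bound holds within Pedrosa's model, so no analysis that bounds OPT by the dual of that relaxation can prove a factor below 2 there.

Several ingredients are borrowed. Random shifts, and the idea of balancing a rounding with many warehouse orders against one with few, are due to Levi et al. (2008). Cutting the horizon into pieces with few orders is familiar from approximation schemes for special cases of JRP (Nonner and Sviridenko, 2013). We use the ellipsoid method in the round-or-cut manner of Carr et al. (2000) and Levi et al. (2007). The main new step is Lemma 6. It keeps the retailers' loss below 2 while the warehouse pays essentially its fractional cost.

Section 2 states the holding cost model, and Section 3 gives the linear programs. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 determines the gap of the natural relaxation.

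## 2. Holding cost model

Following Pedrosa, we write $h^{it}_{rs}=f^{it}_{rs}+g^{it}_s$, where $f^{it}_{rs}\ge0$ is paid at the warehouse and $g^{it}_s\ge0$ at the retailer. Superscripts are omitted when the demand is clear. We assume only the following.

1. $f_{ss}=0$.
2. $f_{rs}\le f_{r's'}$ whenever $[r,s]\subseteq[r',s']$.
3. $g_s$ is nonincreasing in $s$.

Pedrosa's fourth property requires, for each demand, that $h_{rs}$ be monotone in $s$ or that $f$ be subadditive. We do not use it. As he observes, his model contains the holding costs of Levi et al. (2008).

Properties 1–3 give two exchange rules:

$$h_{r's}\le h_{rs}\quad\text{for } r\le r'\le s, \tag{1}$$

$$h_{pp}=g_p\le h_{rs}\quad\text{for } r\le s\le p\le t. \tag{2}$$

By (2), once a retailer orders together with the warehouse, its later demands no longer need its earlier orders.

If $K_0=0$, the warehouse orders in every period, and each retailer solves a single-item lot-sizing problem by dynamic programming. So in Sections 3.2–5 we assume $K_0>0$. There we also restrict all policies, and OPT, to have $1\in R$. This loses nothing, since we can try every choice of the first warehouse order and delete the periods before it.

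## 3. Linear programming formulations

### 3.1. The natural relaxation

The relaxation used by Levi et al. (2008) and by Pedrosa has nonnegative variables $y_{0r}$, $y_{is}$ and $x^{it}_{rs}$, for $r\le s\le t$:

$$
\begin{aligned}
\text{minimize}\quad &\sum_r K_0y_{0r}+\sum_{i,s}K_iy_{is}+\sum_{(i,t)}\sum_{r,s}h^{it}_{rs}x^{it}_{rs}\\
\text{subject to}\quad &\sum_{r,s}x^{it}_{rs}=1,\qquad \sum_r x^{it}_{rs}\le y_{is},\qquad \sum_s x^{it}_{rs}\le y_{0r}.
\end{aligned}
$$

The constraints range over all demands and all free indices. Our stronger program asks instead for a distribution over complete solutions of each retailer.

### 3.2. Windows, segments and plans

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and let $k=\varepsilon^{-2}$. A set $B=\{1=b_1<\dots<b_J\}$ divides the horizon into *windows* $W_j=[b_j,b_{j+1})$, where $b_{J+1}=T+1$. Let $W_j^\circ=W_j\setminus\{b_j\}$. The warehouse will order in every period of $B$.

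A *label* of $W_j$ describes the other warehouse orders of the window. It is either a set $C\subseteq W_j^\circ$ with $|C|\le k$, called *proper*, or the symbol $*$, which stands for all larger sets. We put $|*|=k$.

A *shipment* is a pair $(r,s)$ of periods of one window, with $r\le s$. We call $r$ its *supply time* and $s$ its *delivery time*. A set $R$ *supports* the shipment if $R\cap[r,s]\ne\emptyset$.

**Definition 1.** A *segment* of retailer $i$ is an interval $[p,q)$ together with shipments inside it that have distinct delivery times. It must contain $(p,p)$ if $p>1$, and every demand $(i,t)$ with $t\in[p,q)$ must have a shipment delivered by time $t$.

For a segment $e$ and $t\in[p,q)$, let $c_t(e)$ be the sum of two terms: $K_i$ if $e$ has a delivery at $t$, and the least holding cost of $(i,t)$ over the shipments of $e$ if this demand exists. Let $c(e)=\sum_t c_t(e)$. We use two lists of segments, regarded as disjoint.

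- The *light* list has all segments with at most $2/\varepsilon$ shipments. Their *weight* is $w(e)=c(e)$.
- The *heavy* list has one segment for each interval $[p,q)$ contained in a window. This segment contains $(p,p)$, has all supply times equal to $p$, and costs at most $3/2$ times as much as the cheapest such segment. It is computed by Lemma 1. Its weight is $w(e)=\frac23c(e)+K_i$.

**Definition 2.** A *plan* $\omega$ of retailer $i$ consists of listed segments whose intervals partition the horizon, and one label for each window. If $W_j$ has a proper label $C$, then all supply times in $W_j$ must belong to $\{b_j\}\cup C$.

A plan inherits the costs $c_t(\omega)$ from its segments, and $w(\omega)$ is their total weight.

### 3.3. The strengthened relaxation

The program $\mathrm{LP}(B,y)$ has as parameters the set $B$ and a vector $y=(y_2,\dots,y_T)\ge0$. Write $y(I)=\sum_{r\in I}y_r$ and $Y=\sum_r y_r$. The variables are a distribution $\mu_i$ over the plans of each retailer and a distribution $z_j$ over the labels of each window:

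$$\text{minimize}\quad K_0(1+Y)+\sum_i \mathbb E_{\mu_i}[w(\omega)]$$

subject to

$$\Pr\nolimits_{\mu_i}[W_j\text{ has label }C]=z_{jC}\qquad\text{for all } i,j,C, \tag{3}$$

$$\sum_C|C|\,z_{jC}\le y(W_j^\circ)\qquad\text{for all } j, \tag{4}$$

$$\Pr\nolimits_{\mu_i}[r\text{ is a supply time}]\le y_r\qquad\text{for all } i \text{ and } r\notin B. \tag{5}$$

This program has a compact form. For each retailer, create a node $(t,e,C)$ for every period $t$, listed segment $e$ covering $t$, and label $C$ of the window of $t$. Omit the node if $t$ is a supply time of $e$, $C$ is proper, and $t\notin B\cup C$. Join $(t,e,C)$ to $(t+1,e',C')$ when both of the following hold:

- $e'=e$, or $e$ ends with period $t$ and $e'$ starts at $t+1$;
- $C'=C$, or $t+1\in B$.

Plans are exactly the paths from layer 1 to layer $T$, and the objective and (3)–(5) are linear in a unit flow. The network has size $T^{O(k)}$. Path decomposition therefore gives distributions $\mu_i$ with supports of polynomial size.

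## 4. Rounding algorithm

The steps are listed here and explained in the subsections below.

1. Find windows and a solution of the strengthened relaxation.
2. Build two policies:
   - (a) a *dense* policy, with about $10/3$ times the fractional number of warehouse orders;
   - (b) a *sparse* policy, which selects one label in each window.
3. Return the cheaper policy.

### 4.1. Choosing the windows

For $a>0$, let $G_a(y)$ be the set of periods $r\ge2$ for which $(y([2,r-1]),\,y([2,r])]$ contains a multiple of $a$. Then $|G_a(y)|\le Y/a$, and $y(I)<a$ for every interval $I\subseteq[2,T]$ that avoids $G_a(y)$. Define $B(y)=\{1\}\cup G_{1/\varepsilon}(y)$.

Step 1 finds a vector $y$ and a cheap solution of $\mathrm{LP}(B,y)$ with $B=B(y)$, as described in Lemma 3. By the choice of $B$ and by (4),

$$|B|\le1+\varepsilon Y,\qquad z_{j*}\le\varepsilon\quad\text{for all }j. \tag{6}$$

In the rest of the algorithm, retailer $i$ uses only plans in the support of $\mu_i$.

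### 4.2. Itineraries

Given warehouse orders $R$, an *itinerary* of retailer $i$ moves through the periods while holding a current plan. The initial plan is arbitrary.

In period $t$, the itinerary pays $c_t$ of the current plan. If that plan has a shipment delivered at $t$, the shipment must be supported by $R$. At the beginning of a period of $R$, the itinerary may *switch* to any plan, paying $K_i$ for each switch. For convenience, switches are also allowed at $T+1$.

The retailer places an order at every switch within the horizon, and in every period in which the current plan has a delivery. A cheapest itinerary is found by a shortest path computation.

### 4.3. The dense policy

Let $R=B\cup G_{3/10}(y)$, and give each retailer a cheapest itinerary for $R$.

### 4.4. The sparse policy

Let $\bar z_j$ be $z_j$ conditioned on the label being proper. We derandomize the experiment that draws these labels independently, using conditional expectations.

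For $C$ in the support of $\bar z_j$, let $D^i_{jC}(\omega,\omega')$ be the least cost of an itinerary through $W_j$ that enters with $\omega$ and leaves with $\omega'$. Here the warehouse orders are $\{b_j\}\cup C$, and a final switch at $b_{j+1}$ is allowed. This cost is finite, because by (3) some plan has label $C$. Define $V^i_{J+1}=0$ and

$$V^i_j(\omega)=\sum_C\bar z_{jC}\min_{\omega'}\big(D^i_{jC}(\omega,\omega')+V^i_{j+1}(\omega')\big).$$

Then run the following steps.

1. Set $R\leftarrow B$, and let $\omega^i$ minimize $V^i_1$ for each $i$.
2. For $j=1,\dots,J$:
   - (a) choose $C$ in the support of $\bar z_j$ to minimize $K_0|C|+\sum_i\min_{\omega'}\big(D^i_{jC}(\omega^i,\omega')+V^i_{j+1}(\omega')\big)$;
   - (b) add $C$ to $R$, extend each itinerary accordingly, and replace $\omega^i$ by its minimizer $\omega'$.

## 5. Analysis

We begin with a construction that is used twice. Given numbers $v_s\ge0$, lay the periods in order on the positive half-line, giving period $s$ a left-open interval of length $v_s$. Let numbers $0\le x_s\le v_s$ sum to 1. For $u\in(0,1]$, define

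$$s(u)=\min\Big\{s:\sum_{s'\le s}x_{s'}\ge u\Big\},\qquad \xi(u)=u+\sum_{s<s(u)}(v_s-x_s).$$

The point $\xi(u)$ lies in the interval of $s(u)$, and $\xi(u)-u$ is nondecreasing. Hence, for all $u,\tau\in(0,1]$,

$$\xi(\tau)-\tau+u\ \text{ lies between }\ \xi(u)\ \text{ and }\ \xi(\tau). \tag{7}$$

**Lemma 1.** *The heavy segments can be computed in polynomial time.*

*Proof.* Fix $i$ and $[p,q)$. With $s$ and the demand periods $t$ ranging over $[p,q)$, solve the linear program

$$\min\Big\{K_i\sum_s v_s+\sum_t\sum_{s\le t}h^{it}_{ps}x^t_s\ :\ \sum_{s\le t}x^t_s=1,\ \ 0\le x^t_s\le v_s,\ \ v\ge0,\ \ v_p=1\Big\}.$$

Its value is at most the cost of any segment of the required form. Lay out $v$, draw $\theta$ uniformly from $(0,1]$, and take the shipment $(p,s)$ whenever $\theta+\mathbb Z$ meets the interval of $s$. This includes $(p,p)$, and the expected ordering cost is at most $K_i\sum_s v_s$.

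Fix a demand and apply the construction above to $x^t$. Draw $\tau$ uniformly from $[1/4,3/4]$, independently of $\theta$. Let $U\in(0,1]$ satisfy $\xi(\tau)-\tau+U\in\theta+\mathbb Z$. Then $U$ is uniform and independent of $\tau$. By (7), some delivery lies between $s(U)$ and $s(\tau)$. So the demand pays at most

$$g_{s(\min\{U,\tau\})}+f_{p,\,s(\max\{U,\tau\})}.$$

For $a\in[1/4,3/4]$,

$$\Pr[\min\{U,\tau\}\le a]=a+(1-a)(2a-\tfrac12)=\tfrac32a-2(a-\tfrac12)^2\le\tfrac32a.$$

The bound $\frac32a$ is immediate for the other $a\in[0,1]$. Since $g_{s(u)}$ is nonnegative and nonincreasing, integrating over its level sets bounds the expected first term by $\frac32\int_0^1g_{s(u)}\,du$. Symmetrically, the expected second term is at most $\frac32\int_0^1f_{p,s(u)}\,du$.

Thus the expected cost is at most $3/2$ times the value of the program. The shift $\theta$ produces only $O(T)$ different segments, and we take the best. □

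The next two lemmas show that Step 1 loses almost nothing.

**Lemma 2.** *Let $R^*$ be the warehouse orders of an optimal policy, and let $y^*$ be the indicator vector of $R^*\setminus\{1\}$. For every $B$ and every $y\in y^*+[0,\varepsilon/T]^{T-1}$, the value of $\mathrm{LP}(B,y)$ is at most $(1+4\varepsilon)\mathrm{OPT}$.*

*Proof.* Give $W_j$ the label $R^*\cap W_j^\circ$, or $*$ if this set has more than $k$ elements. Divide the horizon into *blocks* that start at the periods of $R^*\cup B$.

Fix a retailer $i$. Turn each of its optimal orders $s$ into the shipment $(r,s)$, where $r$ starts the block of $s$. Call a block *crowded* if it has more than $1/\varepsilon$ of these orders.

We now form groups of blocks. Each crowded block is a group by itself. Each maximal run of other blocks is scanned from left to right, and a group is closed as soon as it has at least $1/\varepsilon$ orders or the run ends. Such a group has fewer than $2/\varepsilon$ orders. Add the shipment $(p,p)$, if absent, at the first period $p$ of every group, except for an uncrowded group with $p=1$.

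Each group is now a segment, and no holding cost has increased. This follows from (1) if the demand was served within its group, and from (2) otherwise. The uncrowded groups are light. Replace each crowded group by the heavy segment on its interval, whose weight is at most the cost of the group plus $K_i$.

Compared with the optimal policy, a crowded group adds at most $2K_i$, which we charge to the group itself. An uncrowded group with $p>1$ adds at most $K_i$, which we charge to the preceding group. Every charged group has at least $1/\varepsilon$ orders and is charged at most $3K_i$. So the plan weighs at most $1+3\varepsilon$ times the retailer's cost in the optimal policy.

These plans and labels, taken with probability one, satisfy (3)–(5). Finally, $K_0(1+Y)\le K_0|R^*|+\varepsilon K_0$, and $K_0\le\mathrm{OPT}$. □

**Lemma 3.** *For fixed $\varepsilon$, one can find in polynomial time a vector $y\ge0$ and a solution of $\mathrm{LP}(B(y),y)$ of value at most $(1+\varepsilon)(1+4\varepsilon)\mathrm{OPT}$.*

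*Proof.* We use the following form of the ellipsoid method (Grötschel et al., 1988, Chapter 3). Let $P\subseteq[0,2]^n$ be an unknown cube of side $\rho$. Suppose that an oracle either accepts a query point or returns an inequality, of encoding length at most $\ell$, that is valid for $P$ and violated by the point. Then an accepted point is found in oracle time polynomial in $n$, $\ell$ and $\log(1/\rho)$.

For a target $\Gamma$, let $Q(B)$ be the set of $y\ge0$ for which $\mathrm{LP}(B,y)$ has a solution of value at most $\Gamma$. It is the projection of a polyhedron with a description of polynomial size. Our oracle rejects a negative coordinate by the inequality $y_r\ge0$. Otherwise it computes $B(y)$ and accepts if $y\in Q(B(y))$. If not, a basic Farkas certificate gives an inequality of polynomial length that separates $y$ from $Q(B(y))$.

If $\Gamma\ge(1+4\varepsilon)\mathrm{OPT}$, then the cube of Lemma 2 lies in $Q(B)$ for every $B$. All returned inequalities are then valid for it, so the method succeeds within its time bound. It suffices to try $\Gamma=K_0(1+\varepsilon)^a$ for $a=0,1,\dots$ until the first success. □

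Write the value of this solution as $F+L+H$. Here $F=K_0(1+Y)$, while $L$ and $H$ are the expected total weights of the light and heavy segments of all retailers. By the definition of the weights,

$$\sum_i\mathbb E_{\mu_i}\Big[\sum_t c_t(\omega)\Big]\le L+\tfrac32H. \tag{8}$$

**Lemma 4.** *The orders given by an itinerary serve all demands of the retailer. Their ordering and holding costs total at most the cost of the itinerary.*

*Proof.* The itinerary pays $K_i$ for each order. Consider a demand $(i,t)$. Let $\omega$ be the current plan in period $t$, and let $(r,s)$ be the shipment that serves the demand in $\omega$.

If there is a switch at some $p\in(s,t]$, then both locations order at $p$, and (2) applies. Otherwise $\omega$ was already current in period $s$. Then the retailer orders at $s$, the set $R$ meets $[r,s]$, and (1) applies. In both cases the demand pays at most $h_{rs}$. □

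We can now bound the two policies. Inequalities between distributions are meant pointwise.

**Lemma 5.** *The dense policy costs at most $(1+\varepsilon)\frac{10}3F+\frac{10}7\left(L+\frac32H\right)$.*

*Proof.* We have $|R|\le1+\varepsilon Y+\frac{10}3Y$, which gives the first term. Fix a retailer and write $\mu=\mu_i$. We build a random itinerary whose current plan always has distribution at most $\frac{10}7\mu$. It starts with a plan drawn from $\mu$.

Let $p<q$ be consecutive elements of $R\cup\{T+1\}$. Call a plan *blocked* if it has a shipment with $p<r\le s<q$. Any other plan may be followed throughout $[p,q)$, since $p$ supports its deliveries there. By (5), the blocked plans have $\mu$-probability at most $y((p,q))<3/10$. So $\frac{10}7\mu$ gives mass at least 1 to the unblocked plans.

If the current plan is unblocked, keep it. Otherwise switch at $p$ to an unblocked plan, drawn in proportion to the unused part of $\frac{10}7\mu$. This preserves the invariant.

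In $[p,q)$, an unblocked plan is followed with probability at most $\frac{10}7\mu(\omega)$. A blocked plan causes a switch with probability at most $\frac{10}7\mu(\omega)$, and its own cost in $[p,q)$ is at least $K_i$. Hence the expected cost in $[p,q)$ is at most $\frac{10}7\mathbb E_\mu\sum_{t\in[p,q)}c_t$. Summing over intervals and retailers, the lemma follows from (8) and Lemma 4. □

For the sparse policy, set

$$\lambda=\tfrac{18}{17},\qquad \beta=\tfrac{32}{17}.$$

Under $\mu_i$, let $L_{ij}$ be the expected sum of $c_t$ over the periods of $W_j$ that lie in light segments. Let $H_{ij}$ be the expected weight of the heavy segments in $W_j$. These numbers sum to $L$ and $H$, respectively.

**Lemma 6.** *Fix $i$, $j$ and a distribution $\nu\le\lambda\mu_i$. There are jointly distributed $\omega$, $C$ and $\omega'$ such that $\omega\sim\nu$ and $C\sim\bar z_j$ are independent, the distribution of $\omega'$ is at most $\lambda\mu_i$, and*

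$$\mathbb E\,D^i_{jC}(\omega,\omega')\le(1+5\varepsilon)\left(\beta L_{ij}+\tfrac32H_{ij}\right).$$

*Proof.* Write $\mu=\mu_i$, $K=K_i$, $W_j=[b,b')$ and $c(\omega)=\sum_{t\in W_j}c_t(\omega)$. Draw the entering plan $\omega\sim\nu$ and, independently, a *sample* $\sigma\sim\mu$. In Steps 1–5, we compute costs as if the warehouse ordered at $b$ and at all supply times of $\sigma$ in the window. Step 6 justifies this.

*Step 1: classes of plans.* A plan is *complex* if the window contains a heavy segment of it or at least two of its shipments. Any other plan is *idle* if $c<K$, and *simple* if $c\ge K$. An idle plan has no shipment in the window.

Simple and complex plans are called *active*, and for them $\hat c=c-K$ is nonnegative. Let $m_1$ and $m_2$ be the $\mu$-probabilities of the simple and complex classes, and put $m=m_1+m_2$. Define the partial expectations

$$A_0=\mathbb E_\mu[c;\ \text{idle}],\qquad A_1=\mathbb E_\mu[\hat c;\ \text{simple}],\qquad A_2=\mathbb E_\mu[\hat c;\ \text{complex}].$$

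Note that $0\le A_0\le(1-m)K$.

Associate with each simple plan its shipment $(r,s)$ in the window, or the dummy pair $(b,b')$ if it has none. Sort the simple plans by nondecreasing $r$, and give them consecutive subintervals of $[0,m_1)$ whose lengths are their $\mu$-probabilities. Let $\omega_a$ be the plan at position $a$, and let $(r_a,s_a)$ be its pair.

If $\omega$ is simple, draw a uniform position $u$ in its subinterval. If $\sigma$ is simple, draw a position $v$ in the same way. Put

$$\delta=m_1/3,\qquad \ell(v)=\min\{\delta,\ v,\ m_1-v\}.$$

*Step 2: a provisional itinerary.* If $\omega$ is idle, follow it through the window. If $\omega$ and $\sigma$ are both simple, we take a *shortcut* when one of the following holds for some $0<x<\ell(v)$.

- **First kind:** $s_{v-x}\ge r_v$ and $u=v-x$. Follow $\omega=\omega_{v-x}$ through the window. Its shipment, if it has one, is supported because $r_{v-x}\le r_v\le s_{v-x}$. The cost is $K+\hat c(\omega_{v-x})$.
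- **Second kind:** $s_{v-x}<r_v$ and $u=v+x$. Follow $\omega=\omega_{v+x}$ on $[b,r_v)$, switch at $r_v$, and follow $\omega_{v-x}$ on $[r_v,b')$. Since $b\le s_{v-x}<r_v\le r_{v+x}<b'$, none of the three pairs is a dummy. Neither of the two plans has its delivery in the part where it is followed. So the cost is at most $K+\hat c(\omega_{v+x})+\hat c(\omega_{v-x})$.

Both kinds end at position $a=v-x$. In every other case with $\omega$ active we *restart*: switch to $\sigma$ at $b$, and follow it through the window.

A restart is *marked* if $\sigma$ is idle. A shortcut is *marked* if $x>a+1-m$. Marked outcomes will make one more switch at $b'$. All restarts and all marked shortcuts are called *expensive*.

*Step 3: probabilities.* The rules of Step 2 do not depend on $\nu$. So every event has probability at most $\lambda$ times its probability in the reference experiment where $\omega\sim\mu$. We compute in that experiment.

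For fixed $v$, each $x\in(0,\ell(v))$ selects exactly one of the positions $v-x$ and $v+x$. This selection is injective and preserves length. Hence shortcuts have density 1 on the region $\{(v,x):0<x<\ell(v)\}$, and their total probability is

$$\int_0^{m_1}\ell(v)\,dv=m_1\delta-\delta^2=\tfrac29m_1^2.$$

Marked shortcuts satisfy $a\ge0$ and $a+1-m<x<\delta$. This region has area $\frac12(m+\delta-1)_+^2$, where $(\cdot)_+$ is the positive part. So in the actual experiment, the probability $X$ of an expensive outcome satisfies

$$X\le\lambda\left(m-\tfrac29m_1^2+\tfrac12(m+\delta-1)_+^2\right). \tag{9}$$

Next consider where unmarked outcomes end in the reference experiment. Restarts end at position $a$ with density $m-\ell(a)$. An unmarked shortcut ending at $a$ has

$$x\le\min\{\delta,\ a+1-m,\ m_1-a\}\le\ell(a)+1-m.$$

The total density at $a$ is therefore at most 1. A complex plan is reached only when it is the sample. It follows that, in the actual experiment, unmarked outcomes put mass at most $\lambda\mu$ on the active plans.

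*Step 4: the final itinerary.* On idle plans, the unused mass $\lambda\mu-\nu$ totals

$$\eta=\lambda(1-m)-\nu(\text{idle})\ge0.$$

If $X>0$, *cancel* each expensive outcome with probability $\min\{1,\eta/X\}$, using an independent coin. In a cancelled outcome, we instead switch at $b$ to an idle plan drawn in proportion to $\lambda\mu-\nu$, and follow it through the window. Such an outcome counts as unmarked.

The cancelled mass is $\min\{X,\eta\}\le\eta$. Hence the plans at which unmarked outcomes end form a measure $\nu_0\le\lambda\mu$. In these outcomes, that plan is $\omega'$. In a marked outcome, switch at $b'$ to a plan $\omega'$ drawn in proportion to $\lambda\mu-\nu_0$. Since $\lambda>1$, this unused mass exceeds the probability of a marked outcome. So the distribution of $\omega'$ is at most $\lambda\mu$.

*Step 5: the cost.* With all switches included, the outcomes cost at most the following.

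| Outcome | Multiple of $K$ | Remaining cost |
|---|---|---|
| $\omega$ idle | $0$ | $c(\omega')$ |
| cancelled | $K$ | $c(\omega')$ |
| restart, $\sigma$ idle | $2K$ | $c(\sigma)$ |
| restart, $\sigma$ active | $2K$ | $\hat c(\sigma)$ |
| shortcut | $K$, or $2K$ if marked | $\hat c(\omega_{v-x})+\hat c(\omega_{v+x})$ |

In the last column, the first two rows together contribute at most $\lambda A_0$ in expectation, because $\nu_0\le\lambda\mu$. The third row contributes at most $\nu(\text{active})A_0\le\lambda mA_0$, and the fourth at most $A_1+A_2$. In the fifth, each of $v-x$ and $v+x$ has density at most $\lambda\delta$, so the contribution is at most $2\lambda\delta A_1\le\frac{12}{17}A_1$.

The middle column contributes $K\Psi$, where $\Psi=\nu(\text{active})+(X-\eta)_+$. Since $\nu(\text{active})=1-\lambda(1-m)+\eta\le\lambda m$, we have

$$\Psi\le\max\{\lambda m,\ 1-\lambda(1-m)+X\}.$$

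Now apply (9), with $m_1^2\ge m^2-2m_2$ and $\delta\le m/3$. This gives $17\Psi\le\psi(m)+8m_2$, where

$$\psi(m)=\max\{18m,\ \ 36m-4m^2-1+(4m-3)_+^2\}.$$

We claim that

$$K\psi(m)+(18m-14)A_0\le32mK. \tag{10}$$

If $m\le3/4$, the coefficient of $A_0$ is negative, and $\psi(m)\le32m$ follows from $(2m-1)^2\ge0$. If $m\ge3/4$, then

$$\psi(m)=12m^2+12m+8=32m-4(3m-2)(1-m).$$

This proves (10) for $A_0=0$. For $A_0=(1-m)K$, the left side of (10) equals $32mK-6(1-m)^2K$. The claim follows by linearity in $A_0$.

Inequality (10) says that $\frac1{17}K\psi(m)+\lambda(1+m)A_0\le\beta(mK+A_0)$. So the expected cost is at most

$$\beta(mK+A_0)+\tfrac8{17}m_2K+\tfrac{29}{17}A_1+A_2\ \le\ \beta\,\mathbb E_\mu[c;\ \text{not complex}]+\mathbb E_\mu\!\left[c+\tfrac{23}{17}K;\ \text{complex}\right].$$

A complex plan without a heavy segment in the window has $c\ge2K$, and so $c+\frac{23}{17}K\le\beta c$. For a plan with a heavy segment $e$ in the window, the term $\frac{23}{17}K$ is covered by $\frac32w(e)=c(e)+\frac32K$. Hence the expected cost is at most $\beta L_{ij}+\frac32H_{ij}$.

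*Step 6: the label.* If $\sigma$ has a proper label in $W_j$, let $C$ be that label. By Definition 2, the itinerary above is then valid for $C$.

Otherwise, draw an independent plan $\sigma'$ from $\mu$ conditioned on having a proper label in $W_j$, and let $C$ be its label. By (3), $C$ has distribution $\bar z_j$ overall, and it is independent of $\omega$.

In this second case, the itinerary remains valid if $\omega$ is idle. If $\omega$ is active, replace the itinerary as follows: switch to $\sigma'$ at $b$, follow it, and switch at $b'$ to the plan $\omega'$ already defined. By (6), this adds an expected cost of at most

$$\varepsilon\,\nu(\text{active})\left(2K+\frac{\mathbb E_\mu c}{1-\varepsilon}\right)\le\varepsilon\,(2\lambda mK+2\,\mathbb E_\mu c)\le5\varepsilon\,\mathbb E_\mu c,$$

where we used $mK\le\mathbb E_\mu c$. Since $\mathbb E_\mu c\le L_{ij}+\frac32H_{ij}$, the lemma follows. □

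**Corollary 1.** *The sparse policy costs at most $(1+5\varepsilon)\left(F+\frac{32}{17}L+\frac32H\right)$.*

*Proof.* In Lemma 6, $\omega$ and $C$ are independent. So the definition of $V^i_j$ gives

$$\mathbb E\,V^i_j(\omega)\le\mathbb E\,D^i_{jC}(\omega,\omega')+\mathbb E\,V^i_{j+1}(\omega').$$

Start with $\nu=\mu_i$ and apply the lemma to each window in turn. This yields

$$\sum_i\min_\omega V^i_1(\omega)\le(1+5\varepsilon)\left(\beta L+\tfrac32H\right).$$

The minimum in step 2(a) of Section 4.4 is at most the average under $\bar z_j$, which is $K_0\mathbb E_{\bar z_j}|C|+\sum_iV^i_j(\omega^i)$. By telescoping and Lemma 4, the policy costs at most

$$K_0|B|+K_0\sum_j\mathbb E_{\bar z_j}|C|+\sum_i\min_\omega V^i_1(\omega).$$

No label is larger than $*$, so (4) gives $\mathbb E_{\bar z_j}|C|\le y(W_j^\circ)$. With (6), the first two terms total at most $(1+\varepsilon)F$. □

It remains to combine the two bounds.

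**Theorem 1.** *For OWMR with time-invariant setup costs and holding costs satisfying properties 1–3, the algorithm of Section 4 is a deterministic $\left(\frac{346}{199}+O(\varepsilon)\right)$-approximation. Its running time is $T^{O(1/\varepsilon^2)}$ times a polynomial in the input size. In particular, the problem has a polynomial-time 1.739-approximation.*

*Proof.* Average Corollary 1 and Lemma 5 with weights $136/199$ and $63/199$. The cheaper policy costs at most

$$(1+5\varepsilon)\,\frac{(136+210)F+(256+90)L+(204+135)H}{199}\le(1+5\varepsilon)\,\frac{346}{199}\,(F+L+H).$$

By Lemma 3, $F+L+H\le(1+\varepsilon)(1+4\varepsilon)\mathrm{OPT}$. Every step is polynomial in the input size and in the size of the networks of Section 3.3. Since $346/199<1.7387$, a small fixed $\varepsilon$ gives the last statement. □

## 6. Integrality gap of the natural relaxation

**Theorem 2.** *Under properties 1–3, any solution of the relaxation of Section 3.1 can be rounded in polynomial time to a random policy of at most twice its cost in expectation. Conversely, the integrality gap approaches 2 on instances with unit setup costs and additive $f$. These instances satisfy all four of Pedrosa's properties.*

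*Proof. Upper bound.* We adapt the shift-and-push rounding of Levi et al. (2008). Lay out each of the vectors $y_0,y_1,\dots,y_N$ on its own half-line, as in Section 5. On each, place a grid of spacing $1/2$ with an independent uniform shift. The periods hit by the warehouse grid form $R$. The grid points in a retailer's layout are its *tentative* orders.

For each retailer and each $p\in R$, consider the tentative orders from the preceding warehouse order (or from period 1) up to period $p-1$. If there are any, move the last of them to $p$. All other tentative orders stay in place. The expected ordering cost is at most twice the fractional one.

Fix a demand $(i,t)$. Sort its pairs $(r,s)$ by $s$, and give them consecutive subintervals of $(0,1]$ of lengths $x^{it}_{rs}$. This defines $(r(u),s(u))$. Define $\xi$ from $y_i$ and the marginals $\sum_r x^{it}_{rs}$.

There is a tentative order at $\xi(\frac12)-\frac12+U$, with $U$ uniform in $(0,\frac12]$. By (7), its period $s_1$ lies in $[s(U),s(\frac12)]$, and the next tentative order lies in a period no later than $t$.

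Let $\rho$ be the last warehouse order in $[1,t]$, which exists because $y_0([1,t])\ge1$. Define the nonincreasing function $\varphi$ by $\varphi(r)=f_{r,s(1/2)}$ for $r\le s(\frac12)$, and $\varphi(r)=0$ otherwise.

If $R$ meets $(s_1,t]$, its first period there receives a retailer order, and the demand pays at most $g_{s_1}$. Otherwise the order at $s_1$ is not moved, and the pair $(\rho,s_1)$ serves the demand. In both cases the holding cost is at most $g_{s(U)}+\varphi(\rho)$.

Let $U'$ be uniform in $(\frac12,1]$. For every period $a\le t$,

$$\Pr[\rho\ge a]=\min\{1,\ 2y_0([a,t])\}\ge\Pr[r(U')\ge a].$$

Hence $\mathbb E\varphi(\rho)\le\mathbb E\varphi(r(U'))\le\mathbb E f_{r(U'),s(U')}$, the last step by property 2. The expected holding cost is therefore at most

$$2\int_0^{1/2}g_{s(u)}\,du+2\int_{1/2}^1f_{r(u),s(u)}\,du\le2\sum_{r,s}h_{rs}x^{it}_{rs}.$$

*Lower bound.* Take $n$ retailers, unit setup costs, and $M=n^2$. The horizon has $n$ *rounds*. Round $j$ consists of a period $a_j$ followed by $n$ *slots* of $n$ periods each, one slot per retailer. Let $p_{ij}$ be the first period of the slot of retailer $i$ in round $j$.

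For each $i$ and all $j<l$, create a demand of retailer $i$ in period $p_{il}+j$. Set $g_s=M$ for $s<p_{ij}$, and $g_s=0$ otherwise. Its warehouse cost is the additive function

$$f_{rs}=M\cdot\big|[r,s)\setminus\big([a_j,p_{ij})\cup[a_l,p_{il})\big)\big|.$$

Put $y_{0,a_j}=1$ and $y_{i,p_{ij}}=\frac12$ for all $i$ and $j$. Serve each demand half by $(a_j,p_{ij})$ and half by $(a_l,p_{il})$. This fractional solution costs $n+n^2/2$.

A policy of cost below $M$ pays no holding cost. Consider such a policy, fix a retailer $i$, and charge to it its own orders and the warehouse orders in its slots. No order is charged to two retailers. View the rounds as the vertices of a path, and let each order $s\in S_i$ act on this path as follows.

- If $s\notin R$, it marks its round.
- If $s\in R$ lies between the slots of $i$ in rounds $j$ and $j+1$, it deletes the edge between these rounds.
- If $s\in R$ lies in the slot of $i$ in round $j$, it deletes the edges at $j$. There are at most two, and two orders are charged.

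The charge is at least the number of marked rounds plus the number of deleted edges.

Let $(r,s)$ serve the demand of rounds $j<l$ at zero cost, so that $s\ge p_{ij}$. If $s\in R$, some edge between $j$ and $l$ is deleted. Otherwise $r<s$, and $f_{rs}=0$ puts $s$ in round $j$ or round $l$, which is then marked. So each component of the remaining graph has at most one unmarked round.

If $d$ edges are deleted, at least $n-d-1$ rounds are marked. Each retailer is thus charged at least $n-1$, and $\mathrm{OPT}\ge n(n-1)$. The gap is at least $2(n-1)/(n+2)$, which tends to 2. □

## References

Bienkowski, M., Byrka, J., Chrobak, M., Dobbs, N., Nowicki, T., Sviridenko, M., Świrszcz, G., and Young, N. E. (2013). Approximation Algorithms for the Joint Replenishment Problem with Deadlines. In *ICALP*, p. 135–147.

Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., and Sgall, J. (2014). Better Approximation Bounds for the Joint Replenishment Problem. In *SODA*, p. 42–54.

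Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. (2000). Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems. In *SODA*, p. 106–115.

Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast Approximation Algorithms for the One-Warehouse Multi-Retailer Problem Under General Cost Structures and Capacity Constraints. *Mathematics of Operations Research*, 42(3):854–875.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Levi, R., Lodi, A., and Sviridenko, M. (2007). Approximation Algorithms for the Multi-item Capacitated Lot-Sizing Problem Via Flow-Cover Inequalities. In *IPCO*, p. 454–468.

Levi, R., Perakis, G., and Zhang, E. (2026). Approximation Algorithms for Inventory Problems with Decomposable Submodular Ordering Costs. arXiv:2607.21858.

Levi, R., Roundy, R. O., and Shmoys, D. B. (2006). Primal-Dual Algorithms for Deterministic Inventory Problems. *Mathematics of Operations Research*, 31(2):267–284.

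Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A Constant Approximation Algorithm for the One-Warehouse Multiretailer Problem. *Management Science*, 54(4):763–776.

Nonner, T. and Souza, A. (2009). Approximating the Joint Replenishment Problem with Deadlines. *Discrete Mathematics, Algorithms and Applications*, 1(2).

Nonner, T. and Sviridenko, M. (2013). An Efficient Polynomial-Time Approximation Scheme for the Joint Replenishment Problem. In *IPCO*, p. 314–323.

Pedrosa, L. L. C. (n.d.). A Primal-Dual Approximation Algorithm for the One-Warehouse Multiple-Retailer Problem. Institute of Computing, University of Campinas.

Stauffer, G., Massonnet, G., Rapine, C., and Gayon, J.-P. (2011). A Simple and Fast 2-Approximation Algorithm for the One-Warehouse Multi-Retailers Problem. In *SODA*, p. 67–79.
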